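# Generalization Bounds for Noisy Iterative Algorithms Using Young's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gao, and Calmon (2022) proved three bounds on the expected generalization gap of noisy iterative algorithms, based on the KL-divergence, the total variation distance, and the $\chi^2$-divergence. In each bound, the contribution of an early iteration decays with time. Their proof passes through $f$-information, strong data processing inequalities, and optimal transport. We give a short, self-contained proof of all three bounds, with the same assumptions, constants, and decay factor, that uses none of these tools. The main step is to integrate Young's inequality over the part where two transition probabilities disagree.

## 1. Introduction

Consider a learning problem with parameter domain $\mathcal W\subseteq\mathbb R^d$, data distribution $\mu$ on $\mathcal Z$, and loss $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$. Given an i.i.d. sample $S=(Z_1,\dots,Z_n)$ from $\mu$, the population risk and the empirical risk are

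$$
L_\mu(w)\triangleq\int\ell(w,z)\,d\mu(z),\qquad L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i).
$$

A noisy iterative algorithm starts from a random $W_0\in\mathcal W$ and computes, for $t=1,\dots,T$,

$$
W_t=\mathsf{Proj}_{\mathcal W}\Big(W_{t-1}-\frac{\eta_t}{b_t}\sum_{j\in\mathcal B_t}g(W_{t-1},Z_j)+m_tN_t\Big).\tag{1}
$$

Here $g$ is the update direction, $\mathcal B_t\subseteq\{1,\dots,n\}$ is a mini-batch of size $b_t\ge1$, and $\eta_t,m_t>0$ are the learning rate and the noise level. The $N_t$ are copies of an arbitrary random vector $N$. The initial point, the data points, and the noise vectors are mutually independent. The quantity of interest is the *expected generalization gap*

$$
\mathsf{gen}\triangleq\mathbb E\left[L_\mu(W_T)-L_S(W_T)\right].
$$

The main theorem of Wang et al. (2022, Section 4) bounds this gap for sub-Gaussian losses, bounded losses, and losses of finite variance. Each bound is a sum over iterations. The $t$-th term measures the effect of one data point on the $t$-th update and is discounted by a factor $\rho_t$ that accounts for the noise added afterwards.

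We give an elementary proof of this theorem (Theorem 1). We run the algorithm twice, changing one data point used at time $t$. The iterations after time $t$ shrink the oscillation of any bounded function by the factor $\rho_t$, which already settles the case of bounded losses. The difficulty is to keep this factor when the loss is unbounded. We do so with one change-of-measure inequality (Section 3), which follows from a scalar inequality and the choice of one centering constant. Section 4 derives the theorem, and Section 5 illustrates it for differentially private SGD.

Beyond basic measure theory, the proof invokes no outside result. Table 1 compares its ingredients with those of the original proof.

| Task | Wang et al. (2022) | This paper |
|---|---|---|
| Pass from the gap to a divergence | Three variational representations, applied to $f$-information | Two scalar inequalities, and a bound by the oscillation |
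| Obtain the decay factor | Data processing, domination of every contraction coefficient by Dobrushin's, and its transfer to $f$-information | The overlap of two distributions |
| Reduce to a single update | Joint convexity, an optimal transport bound, a coupling, and a change of variables | Conditioning on the mini-batch, and a change of variables |

*Table 1: Ingredients of the two proofs.*

### 1.1 Related Works

Generalization bounds based on mutual information were introduced by Russo and Zou (2016) and Xu and Raginsky (2017). They were applied to noisy iterative algorithms by Pensia et al. (2018) and refined to individual samples by Bu et al. (2020). Wang et al. (2022) obtained their decay factor within this framework, drawing on work on privacy amplification (Feldman et al., 2018; Balle et al., 2019; Asoodeh et al., 2020). Theorem 1 is their result. We also keep two elementary observations from their proof: the diameter estimate in Lemma 2 and the rescaling in Lemma 3. More recently, Lee et al. (2026) used Doeblin curves to treat bounded losses and Gaussian noise on possibly non-compact domains, again through total variation information. We know of no other proof of the complete theorem.

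The deepest ingredient of the original proof is the fact that a Markov kernel contracts every $f$-divergence at least as much as it contracts total variation (Cohen et al., 1993, 1998; Del Moral et al., 2003). The short proof in Raginsky (2016, Theorem 3.1) combines an integral representation of $f$-divergences with a contraction estimate for signed measures of nonzero mass. Our Lemma 1 is a dual form of this fact and could be deduced from it. Our contribution is its direct proof, which replaces both the contraction theorem and the variational representations.

The closest idea we know is that of Ordentlich and Polyanskiy (2022). Using joint convexity and extreme points, they showed that contraction coefficients on countable alphabets are determined by two-point inputs. We also examine two inputs at a time, but we combine the resulting estimates simply by taking a supremum of real numbers. Esposito and Mondelli (2024) also study contraction through duality, with bounds expressed in Orlicz norms of transition densities.

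Our other tools are classical. Contraction of oscillations is due to Dobrushin (1956). Replacing one data point is the basis of algorithmic stability (Bousquet and Elisseeff, 2002), which Mou et al. (2018) and Banerjee et al. (2022) applied to noisy algorithms. Young's inequality underlies, for example, the generalization bounds of Chu and Raginsky (2023).

## 2. Preliminaries

### 2.1 Notations

We fix a norm $\|\cdot\|$ on $\mathbb R^d$. All maps, including the projection in (1), are assumed measurable. The law of $X$ is $P_X$. The oscillation of a bounded function is $\operatorname{osc}(h)\triangleq\sup h-\inf h$. For a Markov kernel $H$, we write $H_x$ for the output distribution at input $x$ and set $Hh(x)\triangleq\int h\,dH_x$.

The total variation distance is $\mathrm D_{\rm TV}(P\|Q)\triangleq\sup_E|P(E)-Q(E)|$. The KL- and $\chi^2$-divergences are $\mathrm D_f(P\|Q)\triangleq\int f(dP/dQ)\,dQ$ if $P\ll Q$, and $+\infty$ otherwise, where

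$$
f_{\rm KL}(r)\triangleq r\log r-r+1,\qquad f_{\chi^2}(r)\triangleq(r-1)^2 .
$$

These nonnegative functions differ from $r\log r$ and $r^2-1$ by multiples of $r-1$, so they define the usual divergences. For each of the three divergences, we follow Wang et al. (2022) and put

$$
\mathsf C_f(x,x';m)\triangleq\mathrm D_f(P_{x+mN}\|P_{x'+mN}),\qquad
\delta(R,m)\triangleq\sup_{\|x-x'\|\le R}\mathsf C_{\rm TV}(x,x';m).
$$

### 2.2 Two Elementary Facts

Both facts below are standard and are verified in Appendix A.

First, any two distributions $P,Q$ have an *overlap*. This is a nonnegative measure $\gamma$ such that $P-\gamma$ and $Q-\gamma$ are nonnegative and each has mass $\mathrm D_{\rm TV}(P\|Q)$. Consequently, for bounded $h$,

$$
\Big|\int h\,dP-\int h\,dQ\Big|\le\operatorname{osc}(h)\,\mathrm D_{\rm TV}(P\|Q).\tag{2}
$$

Second, define the nonnegative functions

$$
\psi_{\rm KL}(y)\triangleq e^y-1-y,\qquad\psi_{\chi^2}(y)\triangleq y^2/4 .
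$$

Throughout, $(f,\psi)$ denotes either $(f_{\rm KL},\psi_{\rm KL})$ or $(f_{\chi^2},\psi_{\chi^2})$. Both pairs satisfy *Young's inequality*

$$
(r-1)\,y\le f(r)+\psi(y)\qquad\text{for all } r\ge0,\ y\in\mathbb R.\tag{3}
$$

## 3. A Property of Overlapping Channels

Integrating (3) gives a change-of-measure inequality whose cost is $\mathrm D_f(P\|Q)$. The next lemma shows that this cost drops to $\rho\,\mathrm D_f(P\|Q)$ when the test function is observed through a channel whose output distributions are within $\rho$ of one another.

**Lemma 1.** *Let $H$ be a Markov kernel with $\mathrm D_{\rm TV}(H_x\|H_{x'})\le\rho$ for all $x,x'$. For any input distributions $P\ll Q$ and any bounded function $F$,*

$$
\int HF\,dP-\int HF\,dQ\le\rho\,\mathrm D_f(P\|Q)+\int H(\psi\circ F)\,dQ .
$$

**Proof.** Let $r$ be a version of $dP/dQ$ with values in $[0,\infty)$, and set

$$
u\triangleq r-1,\qquad G\triangleq\rho f(r)+H(\psi\circ F)\ge0 .
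$$

The claim is that $\int u\,HF\,dQ\le\int G\,dQ$. Since $\int u\,dQ=0$, it suffices to find a constant $c$ such that

$$
u(x)\,\big(HF(x)-c\big)\le G(x)\qquad\text{for all }x.\tag{4}
$$

The claim is trivial if $P=Q$, so we may assume that $u$ takes both signs.

Take any $x_+,x_-$ with $u(x_+)>0>u(x_-)$, and let $\gamma$ be the overlap of $H_{x_+}$ and $H_{x_-}$. For $x\in\{x_+,x_-\}$, the nonnegative measure $H_x-\gamma$ has mass at most $\rho$ and is bounded above by $H_x$. Integrate Young's inequality $u(x)F\le f(r(x))+\psi\circ F$ against this measure. Since $f,\psi\ge0$, we get

$$
u(x)\Big(HF(x)-\int F\,d\gamma\Big)\le G(x).
$$

Dividing by $u(x)$ at each of the two points gives

$$
HF(x_+)-\frac{G(x_+)}{u(x_+)}\ \le\ \int F\,d\gamma\ \le\ HF(x_-)-\frac{G(x_-)}{u(x_-)} .
$$

Let $c$ be the supremum of the leftmost expression over all $x_+$. Then $c$ is finite and is at most the rightmost expression for every $x_-$. This is (4) wherever $u\ne0$. Where $u=0$, (4) holds because $G\ge0$. ∎

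**Remark 1.** If all the $H_x$ shared one component of mass $1-\rho$ (Doeblin's condition), we could take $c$ to be the integral of $F$ against it. The hypothesis of Lemma 1 provides no such component. Pairwise overlaps suffice because each instance of (4) restricts $c$ only to a half-line. The same separation of real numbers appears in the extension step of the Hahn–Banach theorem.

## 4. Generalization Bounds for Noisy Iterative Algorithms

We now apply Lemma 1 to the channel formed by the iterations after time $t$. Lemma 2 verifies its hypothesis, and Lemma 3 bounds the effect of one data point. The assumptions are those of Wang et al. (2022).

**Assumption 1 (Disjoint Mini-batches).** The sets $\mathcal B_1,\dots,\mathcal B_T$ are deterministic and pairwise disjoint.

**Assumption 2 (Bounded Updates and Domain).** The set $\mathcal W$ is compact with diameter $D$, and $\|g(w,z)\|\le K$ for all $w,z$.

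With $(W_{t-1},Z,\bar Z)\sim P_{W_{t-1}}\otimes\mu\otimes\mu$, define

$$
\mathsf C_{f,t}\triangleq\mathbb E\Big[\mathsf C_f\Big(g(W_{t-1},Z),\,g(W_{t-1},\bar Z);\,\frac{m_tb_t}{\eta_t}\Big)\Big],
\qquad
\rho_t\triangleq\prod_{s=t+1}^T\delta(D+2\eta_sK,\,m_s),
$$

where $\rho_T=1$. For $v\in\mathbb R^d$, let $H^t_v$ be the law of the output when iterations $t+1,\dots,T$ are run from the point $\mathsf{Proj}_{\mathcal W}(v)$.

**Lemma 2.** *Under Assumptions 1 and 2, $\operatorname{osc}(H^th)\le\rho_t\operatorname{osc}(h)$ for every bounded $h$ on $\mathcal W$. In particular, $\mathrm D_{\rm TV}(H^t_v\|H^t_{v'})\le\rho_t$ for all $v,v'$.*

**Proof.** Let $M_s$ be the transition kernel of iteration $s$. Start this iteration from two points $w,w'\in\mathcal W$ with the same mini-batch. Before the noise is added, the two results are at distance at most $D+2\eta_sK$. Applying (2) to $h\circ\mathsf{Proj}_{\mathcal W}$ and averaging over the mini-batch gives

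$$
|M_sh(w)-M_sh(w')|\le\delta(D+2\eta_sK,m_s)\operatorname{osc}(h).
$$

Different iterations use independent data and noise, so $H^th=(M_{t+1}\cdots M_Th)\circ\mathsf{Proj}_{\mathcal W}$. Iterating the last display proves the first claim. Taking $h$ to be an indicator proves the second. ∎

From now on, $\bar Z\sim\mu$ is independent of all the variables in (1). For a function $F$ on $\mathcal W\times\mathcal Z$, put

$$
\Delta_i(F)\triangleq\mathbb E[F(W_T,Z_i)]-\mathbb E[F(W_T,\bar Z)].
$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $i\in\mathcal B_t$. For every bounded $F$,*

$$
|\Delta_i(F)|\le\operatorname{osc}(F)\,\rho_t\,\mathsf C_{{\rm TV},t}.\tag{5}
$$

*If $\mathsf C_{f,t}<\infty$, then for every $F$ with $\mathbb E[\psi(|F(W_T,\bar Z)|)]<\infty$, both expectations in $\Delta_i(F)$ are finite and*

$$
\Delta_i(F)\le\rho_t\,\mathsf C_{f,t}+\mathbb E\big[\psi(F(W_T,\bar Z))\big].\tag{6}
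$$

**Proof.** Run the algorithm again with $Z_i$ replaced by $\bar Z$ and everything else unchanged. Call the output $\bar W_T$. By symmetry, $(\bar W_T,Z_i)$ has the same law as $(W_T,\bar Z)$.

The two runs agree up to time $t-1$. Condition on $\Theta\triangleq(W_{t-1},(Z_j)_{j\in\mathcal B_t},\bar Z)$, and write $\xi\triangleq g(W_{t-1},Z_i)$ and $\bar\xi\triangleq g(W_{t-1},\bar Z)$. Before projection, the $t$-th iterates of the two runs are

$$
a-\frac{\eta_t}{b_t}\xi+m_tN_t\qquad\text{and}\qquad a-\frac{\eta_t}{b_t}\bar\xi+m_tN_t,
$$

where $a$ is a function of $\Theta$. Let $P$ and $Q$ be their respective conditional laws. The affine bijection $v\mapsto\frac{b_t}{\eta_t}(v-a)+\xi+\bar\xi$ preserves divergences and sends these iterates to $\bar\xi+\frac{m_tb_t}{\eta_t}N_t$ and $\xi+\frac{m_tb_t}{\eta_t}N_t$. Since $W_{t-1},\bar Z,Z_i$ are independent, each of the three divergences satisfies

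$$
\mathbb E[\mathrm D_f(P\|Q)]=\mathbb E\Big[\mathsf C_f\Big(\bar\xi,\xi;\frac{m_tb_t}{\eta_t}\Big)\Big]=\mathsf C_{f,t}.\tag{7}
$$

The data and noise used after time $t$ are independent of $(\Theta,N_t)$. Hence, for bounded $F$ and $F_i\triangleq F(\cdot,Z_i)$,

$$
\mathbb E[F(W_T,Z_i)]=\mathbb E\int H^tF_i\,dP,\qquad
\mathbb E[F(W_T,\bar Z)]=\mathbb E[F(\bar W_T,Z_i)]=\mathbb E\int H^tF_i\,dQ.\tag{8}
$$

By (2) and Lemma 2, the two inner integrals differ by at most $\operatorname{osc}(F)\,\rho_t\,\mathrm D_{\rm TV}(P\|Q)$. Averaging and using (7) proves (5).

If $\mathsf C_{f,t}<\infty$, then $P\ll Q$ almost surely by (7). Lemmas 1 and 2 then give

$$
\int H^tF_i\,dP-\int H^tF_i\,dQ\le\rho_t\,\mathrm D_f(P\|Q)+\int H^t(\psi\circ F_i)\,dQ .
$$

Take expectations, using (7) and applying (8) to both $F$ and $\psi\circ F$. This proves (6) for bounded $F$.

For unbounded $F$ we truncate, noting that $\psi(y)$ decreases as $y$ moves towards $0$. The variable $F(W_T,\bar Z)$ is integrable by (3) with $r=2$ and $y=|F|$. Applying (6) to $\min(|F|,k)$ and letting $k\to\infty$ shows that $F(W_T,Z_i)$ is integrable too. Now apply (6) to $F$ clipped to $[-k,k]$. Clipping does not increase the right-hand side, and the left-hand side tends to $\Delta_i(F)$ by dominated convergence. ∎

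Three choices of $F$ in Lemma 3 now give the three bounds. A bound that contains an infinite $\mathsf C_{f,t}$ is read as $+\infty$.

**Theorem 1 (Wang, Gao, and Calmon).** *Let Assumptions 1 and 2 hold.*

- *Suppose that $\ell(w,\bar Z)$ is $\sigma$-sub-Gaussian for each $w\in\mathcal W$, that is, $\mathbb E[e^{\lambda(\ell(w,\bar Z)-L_\mu(w))}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. Then*

$$
|\mathsf{gen}|\le\frac{\sqrt2\,\sigma}{n}\sum_{t=1}^Tb_t\sqrt{\mathsf C_{{\rm KL},t}\,\rho_t}.\tag{9}
$$

- *Suppose that $0\le\ell\le A$. Then*

$$
|\mathsf{gen}|\le\frac An\sum_{t=1}^Tb_t\,\mathsf C_{{\rm TV},t}\,\rho_t.\tag{10}
$$

- *Suppose that $\sigma^2\triangleq\mathsf{Var}(\ell(W_T,\bar Z))$ is finite. Then*

$$
|\mathsf{gen}|\le\frac\sigma n\sum_{t=1}^Tb_t\sqrt{\mathsf C_{\chi^2,t}\,\rho_t}.\tag{11}
$$

**Proof.** See Appendix B. ∎

**Remark 2.** The noise need not be symmetric or have a density, and (10) requires no absolute continuity. Assumption 2 enters only through Lemma 2. Without it, that lemma holds trivially with $\rho_t$ replaced by $1$, and the rest of the proof is unchanged.

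## 5. Application to DP-SGD

Differentially private SGD with the Gaussian mechanism is the case of (1) with $m_t=\eta_t=\eta$, standard Gaussian noise, and the Euclidean norm. Let $\bar\Phi$ be the standard Gaussian tail function. The usual formulas for two Gaussians with equal covariance are

$$
\mathsf C_{\rm KL}(x,x';m)=\frac{\|x-x'\|_2^2}{2m^2},\qquad\delta(R,m)=1-2\bar\Phi\Big(\frac R{2m}\Big).
$$

Therefore $\rho_t=q^{T-t}$ and $\mathsf C_{{\rm KL},t}=v_t/b_t^2$, where

$$
q\triangleq1-2\bar\Phi\Big(\frac{D+2\eta K}{2\eta}\Big),\qquad
v_t\triangleq\mathbb E\Big\|g(W_{t-1},\bar Z)-\int g(W_{t-1},z)\,d\mu(z)\Big\|_2^2 .
$$

For a $\sigma$-sub-Gaussian loss, (9) becomes

$$
|\mathsf{gen}|\le\frac{\sqrt2\,\sigma}{n}\sum_{t=1}^T\sqrt{v_t\,q^{T-t}} .
$$

Since $v_t$ is at most the total variance of $g(W_{t-1},\bar Z)$, this recovers the corresponding bound in Section 5.1 of Wang et al. (2022).

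## 6. Conclusion

We proved the three generalization bounds of Wang et al. (2022) by comparing two runs of the algorithm directly. For bounded losses, the decay factor comes from the contraction of oscillations. For unbounded losses, it appears when Young's inequality is integrated against a measure of mass at most $\rho_t$. No divergence involving the final iterate has to be estimated.

## Appendix A. Proofs for Section 2

**Overlap.** Let $p,q$ be the densities of $P,Q$ with respect to $P+Q$, and let $\gamma$ have density $\min(p,q)$. Then $P-\gamma$ and $Q-\gamma$ have densities $(p-q)_+$ and $(q-p)_+$. Their masses are equal, and the common value is $\sup_E|P(E)-Q(E)|$, attained at $E=\{p>q\}$. Hence

$$
\int h\,dP-\int h\,dQ=\int h\,d(P-\gamma)-\int h\,d(Q-\gamma)\le(\sup h-\inf h)\,\mathrm D_{\rm TV}(P\|Q).
$$

Exchanging $P$ and $Q$ completes the proof of (2).

**Young's inequality.** For the $\chi^2$ pair, (3) says that $(r-1-y/2)^2\ge0$. For the KL pair, it says that $e^y\ge r(1+y-\log r)$. With $0\log0=0$, this is clear for $r=0$. For $r>0$, it is the inequality $e^s\ge1+s$ at $s=y-\log r$. ∎

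## Appendix B. Proof of Theorem 1

In (9) and (11) we may assume that every $\mathsf C_{f,t}$ is finite. Put $e_i\triangleq\mathbb E[\ell(W_T,Z_i)-L_\mu(W_T)]$, so that $\mathsf{gen}=-\frac1n\sum_ie_i$. If $i$ lies in no mini-batch, then $Z_i$ is independent of $W_T$ and $e_i=0$. It remains to bound $e_i$ for $i\in\mathcal B_t$.

*Bounded loss.* Since $e_i=\Delta_i(\ell)$, inequality (5) gives $|e_i|\le A\,\rho_t\,\mathsf C_{{\rm TV},t}$.

*Sub-Gaussian loss.* For $\lambda\in\mathbb R$, take

$$
F(w,z)=\lambda\big(\ell(w,z)-L_\mu(w)\big)-\lambda^2\sigma^2/2 .
$$

Conditioning on $W_T$ shows that $Y\triangleq F(W_T,\bar Z)$ satisfies $\mathbb E[e^Y]\le1$, $\mathbb E[e^{-Y}]<\infty$, and $\mathbb E[Y]=-\lambda^2\sigma^2/2$. Thus $\mathbb E[\psi_{\rm KL}(|Y|)]<\infty$ and $\mathbb E[\psi_{\rm KL}(Y)]\le\lambda^2\sigma^2/2$. Since $\Delta_i(F)=\lambda e_i$, inequality (6) gives

$$
\lambda e_i\le\rho_t\,\mathsf C_{{\rm KL},t}+\lambda^2\sigma^2/2\qquad\text{for all }\lambda\in\mathbb R .
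$$

The discriminant of this quadratic inequality must be nonpositive, so $|e_i|\le\sigma\sqrt{2\rho_t\,\mathsf C_{{\rm KL},t}}$.

*Finite variance.* Take $F(w,z)=\lambda\big(\ell(w,z)-\mathbb E[\ell(W_T,\bar Z)]\big)$. Then $\Delta_i(F)=\lambda e_i$ and $\mathbb E[\psi_{\chi^2}(F(W_T,\bar Z))]=\lambda^2\sigma^2/4$. By (6),

$$
\lambda e_i\le\rho_t\,\mathsf C_{\chi^2,t}+\lambda^2\sigma^2/4\qquad\text{for all }\lambda\in\mathbb R ,
$$

so $|e_i|\le\sigma\sqrt{\rho_t\,\mathsf C_{\chi^2,t}}$.

Summing these estimates over the $b_t$ indices of $\mathcal B_t$ and then over $t$ proves (9), (10), and (11). ∎
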